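\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Like}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\free}{\operatorname{free}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}

\title{No Fixed Number of Restarts Suffices for EM\\ on Four Gaussians in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Zhang, Balakrishnan, Wainwright and Jordan constructed uniform mixtures of $M$ spherical Gaussians on which randomly initialized population EM reaches the global maximum of the likelihood with probability at most $e^{-cM}$. We show that, without a separation assumption, the infimum of this probability is zero for every fixed $M\ge4$, already in the plane. The core is a family of mixtures of four Gaussians on which EM and first-order EM converge to a spurious local maximum with probability tending to one. The same happens under $k$-means++ seeding and under any fixed initial density. Thus no function of the number of components and the dimension bounds the number of restarts. The likelihood gap of the spurious maximum tends to zero along the family, as it must in any such example. The dimension is optimal: for all uniform mixtures on the line, both the gap of a spurious maximum and the success probability are bounded below in terms of $M$ alone.
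\end{abstract}

\section{Introduction}

The EM algorithm \cite{DLR} is the usual way to fit a Gaussian mixture model (GMM). The usual remedy for its local maxima is to run it from several random starting points and keep the best result. We ask how many starts are needed in the most favorable setting: infinitely many samples, a correctly specified model, equal weights and identity covariances.

For two components, one start is enough \cite{XHM,DTZ}. Jin et al.\ \cite{Jin} showed that spurious local maxima exist for $M\ge3$ components, and constructed well-separated mixtures on which a random start succeeds with probability at most $e^{-cM}$. For well-separated mixtures this bound has the right form. The initial centers come from $M$ different components with probability $M!/M^M\ge e^{-M}$, and local convergence theorems \cite{YYS,SN} then apply; see \cite[Appendix E]{YYS}.

Later work has gone in several directions. Chen et al.\ \cite{Chen} described the local maxima of separated mixtures, and asked what happens at small separation. Extra components or free weights restore global convergence for separated mixtures \cite{Zhou} and on the line \cite{BB}. Zhang et al.\ \cite{ZZXFD} showed that a gradient variant with learned weights can stall for exponentially long when the dimension $d$ is large and the separation is $d^{1/2-\Omega(1)}$. To our knowledge, it has remained possible that for fixed $M$ and $d$ a bounded number of restarts suffices for every mixture.

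\paragraph{A mixture of four Gaussians:} We rule this out with the four means
\begin{equation}\label{eq:example}
\theta^\eps_1=(\sqrt2\eta,\ h\eta),\quad \theta^\eps_2=(-\sqrt2\eta,\ h\eta),\quad
\theta^\eps_3=(0,\ -h\eta+\eps),\quad \theta^\eps_4=(0,\ -h\eta-\eps).
\end{equation}
Here $h$ and $\eta$ are small constants, and $\eps\to0$. The means form a flat triangle whose bottom vertex has been split \emph{vertically} into a close pair. Our main result is that, with probability tending to one, EM converges to a local maximum in which this vertex is split \emph{horizontally}. Combining copies of the example shows that the constant $c$ in $e^{-cM}$ can be arbitrarily large, at a separation that depends only on $c$. Our second result is that no such example exists on the line.

In \cite{Jin}, EM fails because distant clusters receive the wrong numbers of initial centers. A lucky draw repairs this. In \eqref{eq:example}, the iteration itself aligns almost every starting point with the same wrong direction. Near the close pair, the likelihood reduces to a rank-one matrix sensing problem. Such problems can have spurious minima \cite{ZJSL}, and in matrix completion the success probability can be exponentially small in the size of the problem \cite{Yal}. Here it tends to zero at a fixed size. To analyze the likelihood we use its connection with moment matching at low signal-to-noise ratio, due to \cite{BNR,Fan,KB}.

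Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Technical lemmas are proved in the appendix.

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Gaussian Mixture Models}

Let $\phi_u$ be the density of $\mathcal N(u,I_d)$. For $\mu=(\mu_1,\dots,\mu_M)$ put $p_\mu=\frac1M\sum_i\phi_{\mu_i}$. The true means are $\theta$, and $\E$ denotes expectation over $X\sim p_\theta$. The mixture is \emph{$\xi$-separated} if $\|\theta_i-\theta_j\|\ge\xi$ for $i\ne j$. The population log-likelihood and the \emph{gap} are
\[
\Like(\mu)=\E\log p_\mu(X),\qquad K(\mu)=\Like(\theta)-\Like(\mu)=\KL(p_\theta\|p_\mu).
\]
Both are $C^\infty$ in $(\mu,\theta)$. The global maxima of $\Like$ are the relabelings of $\theta$. A critical point is a \emph{strict saddle} if $\nabla^2\Like$ has a positive eigenvalue there. We also use Lindsay's gradient function \cite{Lin},
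\[
D(u)=\int\phi_u\,\frac{p_\theta-p_\mu}{p_\mu},\qquad\text{for which}\qquad \nabla_i\Like(\mu)=\tfrac1M\nabla D(\mu_i).
\]

\subsection{Expectation-Maximization Algorithm}

Let $w_i=\phi_{\mu_i}/\sum_j\phi_{\mu_j}$ and $\pi_i=\E w_i(X)=(1+D(\mu_i))/M$. Both algorithms iterate a map $\mu^{t+1}=T(\mu^t)$ of the form
\[
T(\mu)_i=\mu_i+s_i\nabla_i\Like(\mu),\qquad \nabla_i\Like(\mu)=\E[w_i(X)(X-\mu_i)].
\]
For \emph{EM}, $s_i=1/\pi_i$. For \emph{first-order EM}, $s_i$ is a constant $s\in(0,1)$, as in \cite{Jin}. The map $T$ is defined in the same way when the number $N$ of fitted centers differs from $M$. We call $(\mu^t)$ the \emph{orbit} of $\mu^0$.

\subsection{Random Initialization}

As in \cite{Jin}, \emph{random initialization} draws $\mu^0_1,\dots,\mu^0_M$ independently from $p_\theta$. The success probability is
\[
\suc(\theta)=\Pb\big[\Like(\mu^t)\to\Like(\theta)\big].
\]
By convexity of $\KL$, we have $K(\mu)\le\frac1{2M}\sum_i\|\mu_i-\theta_i\|^2$ for every labeling of $\theta$. Conditioning on the initial centers coming from different components gives
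\begin{equation}\label{eq:guess}
\Pb[K(\mu^0)\le g]\ \ge\ \frac{M!}{M^M}\,\Pb[\chi^2_{Md}\le2Mg]\qquad\text{for all $\theta$ and all }g>0.
\end{equation}

\section{Main results}\label{sec:main}

In \eqref{eq:example}, fix $h>0$ sufficiently small, and then $\eta>0$ sufficiently small depending on $h$. Neither depends on $\eps$ or on the algorithm.

\subsection{Structural properties}

\begin{theorem}\label{thm:max}
There are constants $c_1,c_2>0$ such that, for all small $\eps>0$, the log-likelihood of the mixture \eqref{eq:example} has a nondegenerate local maximum $\hat\mu^\eps$ with
\[
\hat\mu^\eps_3-\hat\mu^\eps_4=(c_1\eps,0)+o(\eps),\qquad K(\hat\mu^\eps)=(c_2+o(1))\,\eps^4 .
\]
\end{theorem}

The true difference is $\theta^\eps_3-\theta^\eps_4=(0,2\eps)$, so $\hat\mu^\eps$ misplaces the pair by an amount comparable to its separation. On the line, spurious maxima cannot approach the optimum in this way.

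\begin{theorem}\label{thm:line}
For every $M\ge2$ there is $g_M>0$ with the following property. For every $\theta\in\R^M$, the set $\{K\le g_M\}$ contains finitely many critical points, and each is a global maximum or a strict saddle.
\end{theorem}

Katsevich and Bandeira \cite{KB} studied the univariate landscape in the limit where all means merge. Theorem~\ref{thm:line} is uniform over all configurations.

\subsection{Algorithmic consequences}

Our main theorem says that $\hat\mu^\eps$ attracts almost everything.

\begin{theorem}\label{thm:main}
Run EM, or first-order EM with any step size $s\in(0,1)$, on the mixture \eqref{eq:example}. Lebesgue-almost every point of $(\R^2)^4$ has a neighborhood such that, for all sufficiently small $\eps>0$, every orbit starting in that neighborhood converges to a relabeling of $\hat\mu^\eps$. In particular,
\[
\lim_{\eps\downarrow0}\suc(\theta^\eps)=0 .
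\]
\end{theorem}

By dominated convergence, the failure probability tends to one whenever the law of $\mu^0$ converges in total variation, as $\eps\to0$, to a law with a density. This covers random initialization and $k$-means++ seeding \cite{AV} from $p_\theta$. It also covers a warm start that perturbs the true means by Gaussian noise of any fixed positive variance.

To see the mechanism, write $(x,y)=(\mu_3-\mu_4)/2$. The other six coordinates equilibrate quickly. After that, EM approximately performs gradient descent on
\begin{equation}\label{eq:f}
f_\eps(x,y)=\alpha x^4+2\sigma x^2y^2+\gamma y^4-2\eps^2(\beta x^2+\gamma y^2)+\gamma\eps^4 ,
\end{equation}
whose global minima are $(0,\pm\eps)$. The shape of the triangle ensures that
\begin{equation}\label{eq:ineq}
0<\alpha<\beta<\sigma<\gamma,\qquad \sigma\beta>\alpha\gamma .
\end{equation}
While the fitted pair is much wider than $\eps$, it contracts slowly, as is typical of singular mixtures \cite{Dwi}. Since $\alpha<\sigma<\gamma$, it turns toward the horizontal axis as it contracts. It is therefore nearly horizontal when it reaches scale $\eps$. There, $\sigma\beta>\alpha\gamma$ makes the horizontal position stable.

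\begin{theorem}\label{thm:exp}
For every $c>0$ there is $\xi>0$ such that, for every $M\ge4$, some $\xi$-separated uniform mixture of $M$ Gaussians in the plane has $\suc(\theta)\le e^{-cM}$ for EM.
\end{theorem}

\begin{corollary}\label{cor}
For EM and every $M\ge4$,
\[
\inf_{\theta\in(\R^2)^M}\suc(\theta)=0,\qquad \inf_{\theta\in\R^M}\suc(\theta)>0 .
\]
The second statement holds for all $M\ge2$, and for first-order EM as well.
\end{corollary}

The examples in \cite{Jin} are well separated and have arbitrarily large gaps. Ours have small separation and small gaps. The small gap is unavoidable: by \eqref{eq:guess}, for fixed $M$ and $d$, any fixed gap is reached with probability bounded away from zero. We do not obtain a rate in $\eps$ in Theorem~\ref{thm:main}, and we do not settle the case $M=3$ in the plane.

\section{Proofs}\label{sec:proofs}

We use three general lemmas, proved in Appendix~\ref{app:general}. They apply to both algorithms, with any number $N$ of fitted centers.

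\begin{lemma}\label{lem:basic}
(a) If all $\|\theta_j\|\le r$, then the EM map satisfies $\|T(\mu)_i\|\le\|\mu_i\|/\sqrt2+2r+\sqrt{2\log N}$.

(b) Every orbit is bounded, $\Like$ is nondecreasing along it, and its limit set is a compact connected set of critical points.

(c) At a critical point, the Jacobian $\nabla T$ is self-adjoint for the inner product $\sum_i\ip{u_i,v_i}/s_i$ and has nonnegative eigenvalues. It has an eigenvalue above $1$ exactly when the point is a strict saddle.
\end{lemma}

\begin{lemma}\label{lem:null}
If $N>d$, then preimages of null sets under $T$ are null.
\end{lemma}

\begin{lemma}\label{lem:saddle}
Let $N>d$, let $Z$ be a compact set of critical points, and let $\lambda>1$. Suppose that at each point of $Z$ the matrix $\nabla T$ has an eigenvalue above $\lambda$ and none equal to $\lambda$. Then the set of $\mu^0$ with $\operatorname{dist}(\mu^t,Z)\to0$ is null.
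\end{lemma}

Lemma~\ref{lem:saddle} is a variant of the saddle avoidance results of \cite{Lee,PP}. It covers EM, and it does not assume that the orbit converges.

\subsection{Proof of Theorem~\ref{thm:max}}

Near $\theta^0$, the configuration \eqref{eq:example} with $\eps=0$, use the coordinates
\[
\delta=(x,y)=\tfrac12(\mu_3-\mu_4),\qquad
\nu=\big(\mu_1-\theta^0_1,\ \mu_2-\theta^0_2,\ \tfrac12(\mu_3+\mu_4)-\theta_3^0\big)\in\R^6 .
\]
Give $\delta$ and $\eps$ weight one, and $\nu$ weight two. We write $O_k$ for a smooth function whose Taylor series at the origin contains only monomials of weight at least $k$. Such a function is $O(\rho^k)$, where $\rho^2=\|\delta\|^2+\eps^2+\|\nu\|$. Differentiation lowers $k$ by the weight of the variable.

For a symmetric $2\times2$ matrix $A$, define
\[
\ell_{\nu,A}=\tfrac14\big(\nu_1\cdot\nabla\phi_{\theta_1^0}+\nu_2\cdot\nabla\phi_{\theta_2^0}+2\nu_3\cdot\nabla\phi_{\theta_3^0}+\ip{A,\nabla^2\phi_{\theta_3^0}}\big),\qquad
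\mathcal Q(\nu,A)=\frac12\int\frac{\ell_{\nu,A}^2}{p_{\theta^0}},
\]
where derivatives are taken in the mean. Derivatives of Gaussians at distinct points are linearly independent, so $\mathcal Q$ is positive definite. For two configurations $\mu,\mu'$ near $\theta^0$, Taylor expansion gives $p_\mu-p_{\mu'}=\ell_{\nu-\nu',\,\delta\delta^\top-\delta'\delta'^\top}+O_4$. The divergence is even in $\delta$ and in $\delta'$, so
\begin{equation}\label{eq:KL4}
\KL(p_{\mu'}\|p_\mu)=\mathcal Q(\nu-\nu',\ \delta\delta^\top-\delta'\delta'^\top)+O_6 .
\end{equation}
Completing the square gives $\mathcal Q(\nu,A)=Q(A)+\frac12(\nu-\Lambda A)^\top H(\nu-\Lambda A)$, where $Q$ and $H$ are positive definite and $\Lambda$ is linear. Reflection in the vertical axis preserves $p_{\theta^0}$ and changes the sign of $A_{12}$. Hence
\[
Q(A)=\alpha A_{11}^2+2\beta A_{11}A_{22}+\gamma A_{22}^2+\kappa A_{12}^2 .
\]
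Set $\sigma=\beta+\kappa/2$. The next lemma is proved in Appendix~\ref{app:coef}.

\begin{lemma}\label{lem:coef}
If $h^2\le1/8$ and $\eta$ is small enough, then \eqref{eq:ineq} holds.
\end{lemma}

The true means $\theta^\eps$ have $\nu'=0$ and $\delta'=(0,\eps)$. Replace $\nu$ by $\zeta=\nu-\Lambda(\delta\delta^\top-\diag(0,\eps^2))$. This change of coordinates preserves weights, and with $f_\eps$ as in \eqref{eq:f},
\begin{equation}\label{eq:K}
K=f_\eps(\delta)+\tfrac12\zeta^\top H\zeta+O_6 .
\end{equation}
Put $\delta=\eps\tilde\delta$ and $\zeta=\eps^2\tilde\zeta$. As $\eps\to0$,
\begin{equation}\label{eq:blow}
\eps^{-4}K\ \to\ f_1(\tilde\delta)+\tfrac12\tilde\zeta^\top H\tilde\zeta\qquad\text{in $C^2$ on compact sets.}
\end{equation}
The point $(\sqrt{\beta/\alpha},0)$ is critical for $f_1$, with Hessian $\diag(8\beta,\ 4(\sigma\beta/\alpha-\gamma))\succ0$. The value of $f_1$ there is positive, because $Q$ is positive definite. The implicit function theorem now gives $\hat\mu^\eps$. \qed

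\subsection{Proof of Theorem~\ref{thm:main}}

We first show that for $\eps=0$ almost every orbit converges to the truth, with a horizontal pair. We then show that for small $\eps>0$ a horizontal pair stays horizontal. The global part of the argument is the next lemma, proved in Appendix~\ref{app:global}.

\begin{lemma}\label{lem:global}
Let $h$ be small enough, and then $\eta$. For $\eps=0$, almost every orbit converges to a relabeling of $\theta^0$.
\end{lemma}

\subsubsection{The iteration near $\theta^0$}

Let $s_0=4$ for EM and $s_0=s$ for first-order EM. The functions $D(u)$ and $\nabla D(u)$ are $O_2$, smoothly in $u$. Since $\pi_i=(1+D(\mu_i))/4$, we get $s_i=s_0+O_2$ and $s_3-s_4=O_3$. Denoting the next iterate by a superscript $+$, we have
\begin{align*}
\delta^+&=\delta-\tfrac{s_3+s_4}4\nabla_\delta K-\tfrac{s_3-s_4}4\nabla_{\nu_3}K=\delta-\tfrac{s_0}2\nabla_\delta K+O_5,\\
\nu^+&=\nu-S_0\nabla_\nu K+O_4,\qquad S_0=s_0\diag(I_2,I_2,I_2/2),
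\end{align*}
with gradients taken in the coordinates $(\nu,\delta)$. For the rest of this proof, multiply $\alpha,\beta,\gamma,\sigma$ by $2s_0$. This affects neither \eqref{eq:ineq} nor the critical points of $f_1$. By \eqref{eq:K},
\begin{equation}\label{eq:normal}
\begin{aligned}
x^+&=x-x(\alpha x^2+\sigma y^2-\beta\eps^2)+b_1(\zeta,\delta)+O_5,\\
y^+&=y-y(\sigma x^2+\gamma y^2-\gamma\eps^2)+b_2(\zeta,\delta)+O_5,\\
\zeta^+&=J\zeta+O_4 ,
\end{aligned}
\end{equation}
where $b_1,b_2$ are bilinear and $J=I-S_0H$. The $O_5$ terms are odd in $\delta$, by the symmetry $\mu_3\leftrightarrow\mu_4$, so they are $O(\|\delta\|\rho^4)$. The eigenvalues of $J$ lie in $[0,1)$, by Lemma~\ref{lem:basic}(c) and $H\succ0$. We choose the norm on $\zeta$ so that $\varrho=\|J\|<1$.

Below, $k>0$ is a small constant. Constants denoted by $C$ or implied by $O(\cdot)$ do not depend on $k$.

\subsubsection{Almost every orbit arrives horizontally}

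\begin{lemma}\label{lem:funnel}
Let $\eps=0$. Almost every orbit that converges to $\theta^0$ has $x_t\ne0$ for large $t$, and satisfies $y_t/x_t\to0$ and $\|\zeta_t\|/x_t^2\to0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:null} we may assume that $\delta_t\ne0$ for all $t$. By \eqref{eq:normal}, $\|\delta^+\|=(1+O(\rho^2))\|\delta\|$ and $\|\zeta^+\|\le\varrho\|\zeta\|+C\rho^2(\|\zeta\|+\|\delta\|^2)$. So $r_t=\|\zeta_t\|/\|\delta_t\|^2$ satisfies $r_{t+1}\le(\varrho+o(1))r_t+o(1)$, and $r_t\to0$. Eventually $\|\delta^+\|\ge(1-C\|\delta\|^2)\|\delta\|$. Since $\delta_t\to0$, this forces $\sum_t\|\delta_t\|^2=\infty$.

The quantity $\vartheta=y^2/\|\delta\|^2\in[0,1]$ obeys
\[
\vartheta^+=\vartheta-\|\delta\|^2\Big(2\vartheta(1-\vartheta)\big[(\sigma-\alpha)(1-\vartheta)+(\gamma-\sigma)\vartheta\big]+o(1)\Big).
\]
Its steps tend to zero. On any compact subinterval of $(0,1)$, it eventually decreases by at least a fixed multiple of $\|\delta\|^2$ per step. Hence $\vartheta_t\to0$ or $\vartheta_t\to1$. We must show that the second case occurs only on a null set.

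In that case the sign of $y_t$ is eventually constant, say positive. The orbit then eventually stays in
\[
W=\{0<y\le k,\ |x|\le ky,\ \|\zeta\|\le ky^2\}.
\]
Let $\mathcal E$ be the set of points whose whole orbit lies in $W$. By Lemma~\ref{lem:null} and Fubini's theorem, it suffices to show that no two distinct points of $\mathcal E$ differ only in $x$.

Suppose that two do. Let $(\Delta x,\Delta y,\Delta\zeta)$ be the difference of their orbits, and let $y$ refer to the first orbit. We show by induction that
\begin{equation}\label{eq:cone}
|\Delta y|\le|\Delta x|,\qquad\|\Delta\zeta\|\le ky|\Delta x| .
\end{equation}
Given \eqref{eq:cone}, we have $|\Delta x|\le k(2y+|\Delta x|)$, so $|\Delta x|\le3ky$. On the segment between the two points, the Jacobian of \eqref{eq:normal} in $(x,y,\zeta)$ is therefore
\[
\begin{pmatrix}
1-\sigma y^2+O(ky^2)&O(ky^2)&O(y)\\
O(ky^2)&1-3\gamma y^2+O(ky^2)&O(y)\\
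O(y^3)&O(y^3)&J+O(y^2)
\end{pmatrix}.
\]
It follows that
\begin{gather*}
|\Delta x^+|\ge(1-(\sigma+Ck)y^2)|\Delta x|,\qquad |\Delta y^+|\le(1-(3\gamma-Ck)y^2)|\Delta x|,\\
\|\Delta\zeta^+\|\le(\varrho+Ck)\,ky|\Delta x|.
\end{gather*}
Also $y^+=y(1-(\gamma+O(k))y^2)$. For small $k$, these bounds preserve \eqref{eq:cone}. They also show that each step multiplies $|\Delta x|/y$ by at least $1+(\gamma-\sigma)y^2/2$. The recursion for $y$ gives $\sum_ty_t^2=\infty$. So $|\Delta x|/y\to\infty$, contradicting $|\Delta x|\le3ky$.
\end{proof}

\subsubsection{A horizontal pair is trapped}

By \eqref{eq:ineq}, $(\sigma-\alpha)\beta/\alpha>\gamma-\beta>0$. Choose $0<u_0<u_1<\beta/\alpha<u_2$ with $(\sigma-\alpha)u_0>\gamma-\beta$, and let
\[
\mathcal V_\eps=\{u_0\eps^2\le x^2\le k^4,\ \ |y|\le k|x|,\ \ \|\zeta\|\le k^2x^2\}.
\]

\begin{lemma}\label{lem:trap}
For small fixed $k$ and all sufficiently small $\eps>0$, every orbit that enters $\mathcal V_\eps$ converges to a relabeling of $\hat\mu^\eps$.
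\end{lemma}

\begin{proof}
On $\mathcal V_\eps$ we have $\rho^2=O(x^2)$. Hence \eqref{eq:normal} gives
\begin{gather*}
x^+/x=1-\alpha x^2+\beta\eps^2+O(k^2x^2),\qquad \|\zeta^+\|\le(\varrho+Ck^2)k^2x^2,\\
y^+/x^+=\big(1-(\sigma-\alpha)x^2+(\gamma-\beta)\eps^2\big)\,y/x+O(k^2x^2).
\end{gather*}
Thus $|x|$ changes by a factor $1+O(k^4)$. It increases strictly if $x^2\le u_1\eps^2$, and decreases strictly if $x^2\ge u_2\eps^2$. So the bounds on $x$ and $\zeta$ are preserved once $2u_2\eps^2\le k^4$. With $c_0=\sigma-\alpha-(\gamma-\beta)/u_0>0$, we also have
\[
|y^+/x^+|\le k(1-c_0x^2)+Ck^2x^2\le k .
\]
Therefore $T(\mathcal V_\eps)\subset\mathcal V_\eps$, and all critical points in $\mathcal V_\eps$ have $x^2\le u_2\eps^2$.

This part of $\mathcal V_\eps$ is a fixed compact set in the coordinates of \eqref{eq:blow}. At a critical point of $f_1$ in this set, $\alpha\tilde x^2+\sigma\tilde y^2-\beta=0$. Then
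\[
\sigma\tilde x^2+\gamma\tilde y^2-\gamma=(\sigma-\alpha)\tilde x^2+(\gamma-\sigma)\tilde y^2-(\gamma-\beta)>0,
\]
so $\tilde y=0$ and $\tilde x=\pm\sqrt{\beta/\alpha}$. These two critical points are nondegenerate. Hence for small $\eps$, the only critical points of $K$ in $\mathcal V_\eps$ are $\hat\mu^\eps$ and its image under $\mu_3\leftrightarrow\mu_4$. Lemma~\ref{lem:basic}(b) completes the proof.
\end{proof}

We can now prove Theorem~\ref{thm:main}. By Lemmas~\ref{lem:global} and~\ref{lem:funnel}, for almost every $\mu^0$ there is a time $t$ at which the $\eps=0$ orbit satisfies, after relabeling,
\[
0<x^2<k^4,\qquad |y|<k|x|,\qquad \|\zeta\|<k^2x^2 .
\]
The $t$-th iterate is continuous in $(\mu^0,\eps)$. So it lies in $\mathcal V_\eps$ for all nearby starting points and all small $\eps$, and Lemma~\ref{lem:trap} applies. The law of the random initialization converges in total variation to a law with a density, so $\suc(\theta^\eps)\to0$. \qed

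\subsection{Proof of Theorem~\ref{thm:exp}}

Call a compact set $\mathcal C$ a \emph{trap} if $T$ maps $\mathcal C$ into its interior and $\mathcal C$ contains no global maximum. Let $\free(\theta)$ be the probability that randomly initialized EM never enters a trap. Then $\suc(\theta)\le\free(\theta)$. The eigenvalues of $\nabla T(\hat\mu^\eps)$ lie in $[0,1)$, so a small ellipsoid around $\hat\mu^\eps$ is a trap. By Theorem~\ref{thm:main}, $\free(\theta^\eps)\to0$.

The next lemma uses the observation of \cite{Jin} that centers cannot move between distant occupied clusters.

\begin{lemma}\label{lem:product}
Let $\theta'$ and $\theta''$ have $M'\ge2$ and $M''\ge2$ components. Let $\theta^R$ be the union of $\theta'$ and $\theta''+Re$, where $e$ is a unit vector. Then $\limsup_{R\to\infty}\free(\theta^R)\le\free(\theta')\free(\theta'')$.
\end{lemma}

\begin{proof}
Write configurations as $(\mu',\mu''+Re)$, with $N'$ and $N''$ centers in the two blocks. Couple the initializations so that $(\mu',\mu'')$ does not depend on $R$.

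Suppose first that $N',N''\ge1$. For bounded $(\mu',\mu'')$, each cluster gives expected weight $e^{-\Omega(R^2)}$ to the centers of the other block. So the EM map converges locally uniformly to the product $T'\times T''$ of the EM maps for $\theta'$ and $\theta''$. By Lemma~\ref{lem:basic}(a), any large box $\mathcal B'\times\mathcal B''=\{\|\mu_i'\|,\|\mu_j''\|\le L\}$ is mapped into its interior once $R$ is large. If $N'\ne M'$, this box is a trap. If $N'=M'$ and the $T'$-orbit of $\mu'$ enters a trap $\mathcal C'$, then for large $R$ the full orbit enters the trap $\mathcal C'\times\mathcal B''$. The same holds for $\mu''$. Given $N'=M'$, the two blocks are independent random initializations.

Now suppose that $N''=0$; the case $N'=0$ is symmetric. Almost surely a unique index $i$ maximizes $\ip{\mu_i,e}$. The second cluster gives expected weight $e^{-\Omega(R)}$ to every other center. So in the first step those centers move as under $T'$, up to $o(1)$, while $\mu_i$ moves to $aRe+O(1)$ for some $a\in(0,1)$. In the second step, up to weights $e^{-\Omega(R^2)}$, center $i$ receives all of the second cluster and none of the first. We are then in the previous case with $N''=1\ne M''$, and the orbit is trapped. The lemma follows from Fatou's lemma.
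\end{proof}

We also need a block of five components. Apply the same argument to $\theta'=\theta^\eps$ and a single Gaussian $\theta''$. The only new case is $N''=0$, which now leads to the correct counts. In the limit $R\to\infty$, the four remaining centers follow $T'$, starting from $T'(\mu^0)$ with entry $i$ deleted. As $\eps\to0$, this starting point converges almost surely to its value at $\eps=0$, which has a density by Lemma~\ref{lem:null}. Theorem~\ref{thm:main} therefore gives $\lim_{\eps\to0}\limsup_{R\to\infty}\free(\theta^R)=0$.

Given $c$, fix blocks of four and five components with $\free\le p=e^{-7c}/2$. Let $\xi\le1$ be a separation valid for both. Every $M\ge4$ is the total size of $n=\lfloor M/4\rfloor\ge M/7$ such blocks and at most one further block of two or three components, which we take to be $1$-separated. Joining the blocks one at a time by Lemma~\ref{lem:product} gives a $\xi$-separated mixture with $\suc\le\free\le2p^n\le e^{-cM}$. \qed

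\subsection{Proof of Theorem~\ref{thm:line} and Corollary~\ref{cor}}

We argue by contradiction along a sequence of mixtures $\theta\in\R^M$, passing to subsequences freely. List all means in increasing order. We may assume that every difference $\theta_i-\theta_j$ converges in $[-\infty,\infty]$. Indices whose differences tend to zero form a \emph{group}, and indices whose differences stay bounded form a \emph{cluster}. Within each group, we measure positions from one of its true means, the \emph{base point}.

If $K(\mu)\to0$ along the sequence, then $\max_i|\mu_i-\theta_i|\to0$. Indeed, $\|p_\mu-p_\theta\|_1\to0$ by Pinsker's inequality. After a cluster is translated to a bounded position, the vague limits of the counting measures of $\mu$ and $\theta$ have the same Gaussian convolution, so they are equal.

The finiteness claim is proved in Appendix~\ref{app:finite}. For the other claim, suppose that $\mu$ is critical, is not a strict saddle, and has $0<K(\mu)\to0$. If $\mu_i=\mu_j$, the second derivative of $\Like$ along $e_i-e_j$ is $2D''(\mu_i)/M$. Hence
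\begin{equation}\label{eq:second}
D'(\mu_i)=0\ \text{ for all }i,\qquad D''(\mu_i)\le0\ \text{ at repeated centers.}
\end{equation}
Splitting repeated centers and counting sign changes are also the tools used for free weights in \cite{BB}. There one has the extra equations $D(\mu_i)=0$, which are not available here.

For each group let $G(u)=\#\{i:\mu_i\le u\}-\#\{i:\theta_i\le u\}$, counting only its indices. This function is supported in $[-r,r]$ with $r\to0$, and $\sum_i(f(\theta_i)-f(\mu_i))=\int f'G$ for smooth $f$. We ignore groups with $G=0$. Put $\chi^2=\int(p_\theta-p_\mu)^2/p_\mu>0$. Then
\begin{equation}\label{eq:chi}
M\chi^2=\sum_{i=1}^M\big(D(\theta_i)-D(\mu_i)\big)=\sum_{\rm groups}\int D'G .
\end{equation}
By Cauchy--Schwarz and $p_\mu\ge\phi_{\mu_i}/M$, every derivative of $D$ is $O(\chi)$ near each group. We show that the right side of \eqref{eq:chi} is at most $o(\chi^2)$.

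\paragraph{Only the first few moments of $G$ matter.} Split $\{G\ne0\}$ into $m+1$ consecutive blocks of alternating sign, and let $\varsigma$ be the sign of the last block. There is a monic polynomial $P$ of degree $m$, with roots in $[-r,r]$, such that $\varsigma PG\ge0$. Let $\Delta$ be the maximum of $|\int u^jG|$ over all groups and all $j\le m$, where $m$ depends on the group. Then $0<\int|PG|=\varsigma\int PG=O(\Delta)$. Interpolating a smooth $f$ at $0$ and at the roots of $P$ leaves a remainder of size $O(r|P|\,\|f\|_{C^{m+1}})$. Therefore
\begin{equation}\label{eq:interp}
\int fG=\sum_{j\le m}\frac{f^{(j)}(0)}{j!}\int u^jG+O\big(r\Delta\|f\|_{C^{m+1}[-r,r]}\big).
\end{equation}

We claim that $\Delta=O(\chi)$. Fix a group and an index $j$ attaining $\Delta$, and translate its base point to $0$. By linear independence of Gaussian derivatives, there is a fixed bounded, compactly supported $g$ such that $f=g*\phi_0$ has $f^{(j+1)}(0)=j!$, while all its other derivatives of orders $1,\dots,2M$ vanish at the limiting base points of this cluster. At the other clusters, all derivatives of $f$ tend to zero. Applying \eqref{eq:interp} to $f'$ gives
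\[
(1+o(1))\Delta=M\Big|\int g\,(p_\theta-p_\mu)\Big|\le M\|g\|_\infty\,\chi .
\]

\paragraph{The leading term is nonpositive.} In a given group, choose as nodes $t_0\le\dots\le t_m$ the left endpoint of each positive block and the right endpoint of each negative block. The function $G$ jumps upward at each node, so each node is a fitted center. Two nodes coincide only where a negative block is immediately followed by a positive one. There $G$ jumps by at least $2$, so the center is repeated. No three nodes coincide.

By \eqref{eq:second}, the Hermite interpolant of $D'$ at these nodes is
\[
I(u)=\sum_{\text{double nodes }t}c_t\,\frac{\prod_i(u-t_i)}{u-t},\qquad c_t=\frac{D''(t)}{\prod_{t_i\ne t}(t-t_i)} .
\]
The nodes above a double node $t$ correspond to the blocks that follow the positive block starting at $t$. So the denominator of $c_t$ has sign $\varsigma$, and $\varsigma c_t\le0$ for every $t$. The leading coefficient $c_*=\sum_tc_t$ is a divided difference of $D'$. Hence $\sum_t|c_t|=|c_*|=O(\chi)$, and the lower coefficients of $I$ are $O(r\chi)$. The Taylor coefficients of $D'$ at $0$, up to order $m$, differ from those of $I$ by $O(r\chi)$. Now \eqref{eq:interp} gives
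\[
\int D'G=c_*\int PG+O(r\chi\Delta)\le O(r\chi^2).
\]
This contradicts \eqref{eq:chi} and proves Theorem~\ref{thm:line}.

For Corollary~\ref{cor}, the first statement follows from Theorem~\ref{thm:exp}. On the line, an orbit with $K(\mu^0)\le g_M$ converges to one of finitely many critical points, by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:saddle}, the limit is almost surely not a strict saddle, so it is a global maximum. Now apply \eqref{eq:guess} with $g=g_M$. \qed

\appendix
\section{Proofs of Technical Lemmas}

\subsection{Proofs of Lemmas~\ref{lem:basic}, \ref{lem:null} and~\ref{lem:saddle}}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) By Cauchy--Schwarz and concavity of the square root,
\[
N\pi_i\ge\Big(\int\sqrt{p_\theta\phi_{\mu_i}}\Big)^2\ge e^{-(\|\mu_i\|+r)^2/4}.
\]
For a unit vector $v$ and $t>0$, Jensen's inequality gives $t\ip{v,T(\mu)_i}\le\log(\E e^{t\ip{v,X}}/\pi_i)\le tr+t^2/2-\log\pi_i$. Hence $\|T(\mu)_i\|\le r+\sqrt{-2\log\pi_i}$, and (a) follows.

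(b) The first-order update of $\mu_i$ is a convex combination of $\mu_i$ and its EM update. So orbits of both algorithms are bounded, by (a). A direct calculation gives
\begin{equation}\label{eq:hess}
v^\top\nabla^2\Like\,v=\E\operatorname{Var}_{i\sim w(X)}\ip{v_i,X-\mu_i}-\sum_i\pi_i\|v_i\|^2 .
\end{equation}
The usual EM minorization gives $\Like(T\mu)-\Like(\mu)\ge\sum_is_i(1-s_i\pi_i/2)\|\nabla_i\Like\|^2$. Since $s_i\pi_i\le1$, gradients and steps tend to zero along each orbit. This proves (b).

(c) At a critical point, $\nabla T=I+\diag(s_iI_d)\nabla^2\Like$. Use \eqref{eq:hess} and $s_i\pi_i\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
It suffices to show that $\det\nabla T\ne0$ almost everywhere. For first-order EM, \eqref{eq:hess} gives $\nabla T\succeq(1-s)I$, as in \cite{Jin}. For EM, translate so that $\E X=0$, and let $\Gamma=\E XX^\top$. Since $N>d$, almost every $a=(a_1,\dots,a_N)$ has nonsingular empirical covariance $\Cov(a)$. By polar coordinates, it suffices to show that for such $a$ the function $t\mapsto\det\nabla T(ta)$ has isolated zeros on $(0,\infty)$.

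This function is real-analytic. To see this, substitute $X=Y/t$ in the defining integrals. The weights become proportional to $\exp(\ip{Y,a_i}-t^2\|a_i\|^2/2)$. They stay bounded, uniformly in $Y$, for complex $t$ near a positive real number. The factor $p_\theta(Y/t)$ is holomorphic in $t$ with Gaussian decay in $Y$.

It remains to show that the function is nonzero for small $t$. Differentiating $T(\mu)_i=\E[w_iX]/\pi_i$ gives
\[
\sum_i\pi_i\ip{u_i,(\nabla T\,v)_i}=\E\Cov_{i\sim w(X)}\big(\ip{u_i,X-T(\mu)_i},\ \ip{v_i,X-\mu_i}\big).
\]
As $t\to0$, we have $w_i\to1/N$ and $T(ta)_i=t\Gamma(a_i-\bar a)+O(t^2)$, where $\bar a$ is the mean of the $a_i$. Write $u_i=\tilde u_i+\bar u/t$ and $v_i=\tilde v_i+\bar v/t$, with $\sum\tilde u_i=\sum\tilde v_i=0$. Terms independent of $i$ drop out of the covariance. The bilinear form therefore tends to $\frac1N\sum_i\tilde u_i^\top\Gamma\tilde v_i+\bar u^\top\Gamma\Cov(a)\bar v$, which is nondegenerate.
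\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
For $z\in Z$, split a vector as $v=v_++v_-$ according to the eigenvalues of $\nabla T(z)$ above and below $\lambda$. Put $B_z(v)=|v_+|^2-|v_-|^2$, using the inner product of Lemma~\ref{lem:basic}(c). The form $B_z$ is continuous in $z$, and $B_z(\nabla T(z)v)-\lambda^2B_z(v)$ is positive definite. By compactness there are $r,c>0$ such that
\begin{equation}\label{eq:B}
B_{z'}(T\mu-T\mu')\ge\lambda^2B_z(\mu-\mu')+c\|\mu-\mu'\|^2
\end{equation}
whenever $z,z'\in Z$ and $z',\mu,\mu'$ are within $r$ of $z$.

Take $r'\ll r$, and let $\mathcal E$ be the set of points whose orbit stays within $r'$ of $Z$. Steps along such orbits are $O(r')$. Suppose that two points of $\mathcal E$ lie within $2r'$ of some $z_0\in Z$, and that their difference $v_0$ has $B_{z_0}(v_0)>0$. Let $v_t$ be the difference of their orbits, and for $t\ge1$ let $z_t\in Z$ be nearest to the first orbit.

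Assume inductively that $\|v_t\|\le r/2$ and $B_{z_t}(v_t)>0$. Then \eqref{eq:B} with $z=z'=z_t$ gives
\[
c\|v_t\|^2\le B_{z_t}(v_{t+1})-B_{z_t}(v_t)\le Cr'(\|v_t\|+r').
\]
So $\|v_{t+1}\|=O(r')\le r/2$. Taking $z'=z_{t+1}$ instead shows that $B_{z_t}(v_t)$ grows by a factor of at least $\lambda^2$ per step. This is impossible for bounded $v_t$.

Hence, within $2r'$ of $z_0$, each line parallel to a top eigenvector of $\nabla T(z_0)$ meets $\mathcal E$ at most once. Finitely many such balls cover $\mathcal E$, so $\mathcal E$ is null. By Lemma~\ref{lem:null}, so is $\bigcup_tT^{-t}\mathcal E$.
\end{proof}

\subsection{Moment expansions and proof of Lemma~\ref{lem:coef}}\label{app:coef}

Let $\mathsf M_j(\mu)=\frac1M\sum_i\mu_i^{\otimes j}$, and use Frobenius norms for tensors. We need the following form of the expansions in \cite{BNR,Fan,KB}.

\begin{lemma}\label{lem:moment}
Let $\mu$ and $\mu'$ depend smoothly on $(\eta,\omega)$ and vanish at $\eta=0$. Suppose that $\mathsf M_j(\mu)-\mathsf M_j(\mu')=\eta^n(A_j(\omega)+o(1))$ for $1\le j\le n$. Then $\eta^{-2n}\KL(p_{\mu'}\|p_\mu)$ extends smoothly to $\eta=0$, with value $\sum_{j\le n}\|A_j\|^2/(2\,j!)$.
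\end{lemma}

\begin{proof}
Let $f=p_\mu/\phi_0=\sum_j\ip{\mathsf M_j(\mu),\mathsf H_j}/j!$, where $\mathsf H_j$ are the Hermite tensors. Define $g$ from $\mu'$ in the same way. Then
\[
\KL(p_{\mu'}\|p_\mu)=\int\phi_0\,(f-g)^2\int_0^1\frac{1-t}{f+t(g-f)}\,dt .
\]
As $\eta\to0$, we have $f,g\to1$ and $\eta^{-n}(f-g)\to\sum_{j\le n}\ip{A_j,\mathsf H_j}/j!$ pointwise. The functions $1/f$, $1/g$ and $\eta^{-n}|f-g|$ are at most $Ce^{C\|x\|}$. Dominated convergence and Hermite orthogonality give the limit. Finally, a smooth function that is $O(\eta^{2n})$ for each $\omega$ equals $\eta^{2n}$ times a smooth function.
\end{proof}

For vectors in $\R^4$, products are taken entrywise, and $\ip{\cdot}$ is the average of the entries. A \emph{frame} is a pair $(U,V)$ with $\ip U=\ip V=\ip{UV}=0$ and $\ip{U^2}=\ip{V^2}=1$. Frames form a compact three-dimensional manifold. Put $m_{jl}=\ip{U^jV^l}$ and $\Sigma=\diag(1,h^2)$. We parametrize configurations with nonsingular covariance by
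\begin{equation}\label{eq:level3}
\mu_i=\eta^3q+\eta(\Sigma+\eta B)^{1/2}(U_i,V_i)^\top,\qquad q\in\R^2,\quad B=B^\top .
\end{equation}
Then $\theta^0$ has $q=0$, $B=0$ and the \emph{true frame} $U^*=(\sqrt2,-\sqrt2,0,0)$, $V^*=(1,1,-1,-1)$. For $\eps=0$, Lemma~\ref{lem:moment} with $n=3$ shows that $\eta^{-6}K$ converges smoothly to
\begin{equation}\label{eq:F}
\tfrac12\|q\|^2+\tfrac14\|B\|^2+\tfrac1{12}F,\qquad F=m_{30}^2+3h^2(m_{21}-1)^2+3h^4m_{12}^2+h^6m_{03}^2 .
\end{equation}

Let $W^*=(0,0,\sqrt2,-\sqrt2)$. Near the true frame use the coordinates $a=\ip{UW^*}$, $b=\ip{VW^*}$ and $c=m_{30}/3$. Give $a,b$ weight one and $c,q,B$ weight two. The identity $\ip{(t_1U^*+t_2V^*+t_3W^*)^3}=3t_2(t_1^2-t_3^2)$ and orthonormality give
\[
U=(1-\tfrac{a^2}2)U^*+cV^*+aW^*+O_4,\qquad V=-(c+ab)U^*+(1-\tfrac{b^2}2)V^*+bW^*+O_4 .
\]
Polarizing the same identity, we obtain
\begin{equation}\label{eq:m}
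m_{21}=1-2a^2-\tfrac12b^2+O_4,\qquad m_{12}=-2c-4ab+O_4,\qquad m_{03}=-3b^2+O_4 .
\end{equation}
Exchanging centers $3$ and $4$ negates $(a,b)$ and fixes $(q,B,c)$. So for fixed $\eta>0$, the change of coordinates to $(\nu,\delta)$ preserves weights. Specifically, $\delta=\sqrt2\eta(a,hb)+O_3$, and up to $O_4$ the vector $\nu$ is an invertible linear function of $(q,B,c)$ plus a quadratic function of $(a,b)$.

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
Apply Lemma~\ref{lem:moment} to $\mu$ with coordinates $(q,B,a,b,c)$ and $\mu'$ with coordinates $(0,0,a',b',0)$. Let $A=(a,hb)^{\otimes2}-(a',hb')^{\otimes2}$ and $\tau=1/(2h^2)$. By \eqref{eq:m}, the weight-four part of $\eta^{-6}\KL(p_{\mu'}\|p_\mu)$ converges as $\eta\to0$ to
\[
\tfrac12\|q\|^2+\tfrac14\|B\|^2+\tfrac1{12}\Big[9c^2+3h^2(2A_{11}+\tau A_{22})^2+12h^4(c+2A_{12}/h)^2+9h^2A_{22}^2\Big].
\]
By \eqref{eq:KL4}, its minimum over $(q,B,c)$ for $\eta>0$ is $\eta^{-6}Q(2\eta^2A)$. The limit is strictly convex in $(q,B,c)$, so the minima converge:
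\[
4\eta^{-2}Q(A)\to\frac{h^2}4\Big[(2A_{11}+\tau A_{22})^2+3A_{22}^2+\kappa_0A_{12}^2\Big],\qquad\kappa_0=\frac{48}{3+4h^4}.
\]
The matrices $A$ include all indefinite ones, so they determine $Q$. Up to a common positive factor,
\[
(\alpha,\beta,\sigma,\gamma)\to(4,\ 2\tau,\ 2\tau+\kappa_0/2,\ \tau^2+3).
\]
If $h^2\le1/8$, then $\tau\ge4$ and $15<\kappa_0<16$. The limit satisfies the strict inequalities \eqref{eq:ineq}, because $2\tau+8<\tau^2+3$ and $\kappa_0\tau>12$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:global}}\label{app:global}

We use the following fact about $F$, proved in Appendix~\ref{app:F}.

\begin{lemma}\label{lem:F}
For small $h>0$, the function $F$ has finitely many critical points. Its Hessian has a negative eigenvalue at each of them, apart from the relabelings of the true frame.
\end{lemma}

Fix such an $h$, set $\eps=0$, and let $\eta\to0$.

\paragraph{Step 1: critical points are small.} Let $\bar\mu(x)=\sum_iw_i(x)\mu_i$, and define $\bar\theta(x)$ from $\theta^0$ in the same way. Since $\sum_i\theta_i^0=0$, we have $\bar\theta(x)=O(\eta^2(1+\|x\|))$. Integration by parts gives $\E[f(X)(X-\bar\theta(X))]=\E\nabla f(X)$. Taking $f=w_i$ yields the identity $\nabla_i\Like=\E[w_i(\bar\theta-\bar\mu)]$, as in \cite{Chen,Zhou}.

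At a critical point, pair this identity with $\mu_i$ and sum over $i$. We get $\E\ip{\bar\mu,\bar\theta-\bar\mu}=0$, and so $\E\|\bar\mu\|^2\le\E\|\bar\theta\|^2=O(\eta^4)$. Therefore
\[
\sum_{i<j}\E[w_iw_j]\,\|\mu_i-\mu_j\|^2=\E\operatorname{div}\bar\mu=\E\ip{\bar\mu,X-\bar\theta}=O(\eta^2).
\]
Critical points are uniformly bounded by Lemma~\ref{lem:basic}(a), so $\E[w_iw_j]$ is bounded below. Hence $\mu_i-\mu_j=O(\eta)$. It follows that $\bar\mu(x)=\mathsf M_1(\mu)+O(\eta^2(1+\|x\|))$, and thus $\mathsf M_1(\mu)=O(\eta^2)$.

\paragraph{Step 2: second moments.} Write $\mu_i=\eta^2\tilde q+\eta z_i$ with $\sum_iz_i=0$. By Step~1, critical points have bounded $(\tilde q,z)$. Lemma~\ref{lem:moment} with $n=2$ gives
\begin{equation}\label{eq:level2}
\eta^{-4}K=\tfrac12\|\tilde q\|^2+\tfrac14\|\Cov(z)-\Sigma\|^2+O(\eta)\qquad\text{in $C^2$ on compact sets.}
\end{equation}
At a critical point of the limit, $\tilde q=0$ and $(\Cov(z)-\Sigma)z_i=0$ for all $i$. So $\Cov(z)$ is one of $0$, $\diag(1,0)$, $\diag(0,h^2)$ and $\Sigma$. For small $\eta$, let $Z_2$ be the compact set of critical points of $K$ near the first three cases.

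In these cases the limiting Hessian has a negative eigenvalue. Take a coordinate vector $e\in\ker\Cov(z)$, and a nonzero mean-zero $W\in\R^4$ orthogonal to both coordinates of $z$. Then $z_i\mapsto z_i+tW_ie$ decreases the limit at order $t^2$. Moreover, each case is a single orbit of the orthogonal group of the mean-zero subspace of $\R^4$, which preserves the limit. So only finitely many limiting eigenvalues occur.

\paragraph{Step 3: third moments.} At the remaining critical points, $\Cov(z)$ is near $\Sigma$. There the gradient of the limit in \eqref{eq:level2} has norm at least a constant times $\|\tilde q\|+\|\Cov(z)-\Sigma\|$. This quantity is therefore $O(\eta)$. In other words, $(q,B)$ in \eqref{eq:level3} is bounded. By \eqref{eq:F}, these critical points approach $q=0$, $B=0$ and a critical frame of $F$. Let $Z_3$ consist of those near a critical frame that is not a relabeling of the true one.

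Near the true frame, $\theta^0$ is the only critical point. Indeed, $\eta^{-6}K$ is $O_4$ by \eqref{eq:KL4}, and its weight-four part $P_\eta$ is continuous in $\eta$. By \eqref{eq:F} and \eqref{eq:m}, $P_0$ is positive away from the origin. The derivative of $\eta^{-6}K$ along $a\partial_a+b\partial_b+2(q\cdot\partial_q+B\cdot\partial_B+c\,\partial_c)$ is $4P_\eta+O_5$. This is positive on a punctured neighborhood that does not depend on small $\eta$.

\paragraph{Step 4: the spectral condition.} At a critical point, the eigenvalues of $I-\nabla T$ are those of $\nabla^2K$ relative to the metric $\sum_i\|d\mu_i\|^2/s_i$, where $s_i=s_0(1+o(1))$. We use the following fact. Suppose that symmetric forms converge to $\diag(A_1,A_2)$ with $A_1\succ0$, and metrics converge to $\diag(0,G_2)$ with $G_2\succ0$. Then the relative eigenvalues converge to those of $A_2$ relative to $G_2$, and the remaining ones tend to $+\infty$. To see this, add a large multiple of the metric to the form, and consider the eigenvalues of the metric relative to the resulting positive definite form.

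Apply this fact with the metric divided by $\eta^2$. On $Z_2$ use \eqref{eq:level2}, with first block $\tilde q$. On $Z_3$ use \eqref{eq:F}, with first block $(q,B)$. By Step~2 and Lemma~\ref{lem:F}, finitely many limiting eigenvalues occur, and every limit point has a negative one. So for a small constant $c'>0$ and all small $\eta$, Lemma~\ref{lem:saddle} applies to $Z_2$ with $\lambda=1+s_0c'\eta^2$, and to $Z_3$ with $\lambda=1+s_0c'\eta^4$. For first-order EM, the required smallness of $\eta$ does not depend on $s$.

The critical set is the disjoint union of the compact sets $Z_2$ and $Z_3$ and the relabelings of $\theta^0$. The limit set of an orbit is connected, so Lemma~\ref{lem:global} follows. \qed

\subsection{Proof of Lemma~\ref{lem:F}}\label{app:F}

Expand $U$ and $V$ in the basis $(1,1,-1,-1)$, $(1,-1,1,-1)$, $(1,-1,-1,1)$. Their coefficient vectors $u,v\in\R^3$ are orthonormal. With $\Pi(u)=u_1u_2u_3$,
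\[
m_{30}=6\Pi(u),\qquad m_{21}=2v\cdot\nabla\Pi(u),\qquad m_{03}=6\Pi(v).
\]
Relabelings act by permutations and even sign changes of the three coordinates. The true frame is $u=(0,1,1)/\sqrt2$, $v=(1,0,0)$. Write $F=36\Pi(u)^2+3h^2F_1$, so that $F_1=(m_{21}-1)^2+O(h^2)$ with all derivatives.

Take a convergent sequence of critical points with $h\to0$. By compactness, it suffices to show that its terms are eventually isolated, and are either true frames or have a negative Hessian eigenvalue. The limit of $u$ is critical for $\Pi^2$ on the sphere. There are three cases.

\paragraph{Case 1: no coordinate of the limit vanishes.} The limit is then $(\pm1,\pm1,\pm1)/\sqrt3$, a nondegenerate maximum of $\Pi^2$. This gives a negative eigenvalue.

For isolation, let $\xi\in\R^2$ be analytic coordinates for $u$ centered at the limit, and let $\psi$ be the angle of $v$ in an analytic orthonormal basis of $u^\perp$. Then $m_{21},m_{12},m_{03}$ are trigonometric polynomials in $\psi$ of degrees at most $1,2,3$. At $\xi=0$, we have $m_{21}=0$, and $m_{03}$ is a nonzero multiple of $\cos(3\psi-\psi_0)$.

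The equation $\partial_\xi F=0$ has a unique small solution. It is analytic and equals $h^2\xi^{(1)}(\psi)+O(h^4)$, where $\xi^{(1)}$ has degree at most one. By stationarity, the value of $F$ there is $F(h^2\xi^{(1)}(\psi),\psi)+O(h^8)$. Through order $h^6$, the first three terms of $F$ in \eqref{eq:F} then have degrees at most $3$, $4$ and $5$ in $\psi$. The last term has a nonzero sixth harmonic of order $h^6$. So this analytic function of $\psi$ is not constant, and its critical points are isolated.

\paragraph{Case 2: exactly one coordinate vanishes,} say the first. Use coordinates $(\Pi,\omega,\psi)$ such that on $\Pi=0$ we have $u=(0,\cos\omega,\sin\omega)$ and $v_1=\cos\psi$. There $m_{21}=\cos\psi\sin2\omega$, with $\sin2\omega\ne0$. The limit is critical for $(m_{21}-1)^2$ in $(\omega,\psi)$, which forces $m_{21}=\pm1$.

If $m_{21}=-1$, the Hessian of $F_1$ in $(\omega,\psi)$ has a negative definite limit. Also $\partial_\Pi^2F\to72$, and the mixed derivatives are $O(h^2)$. So the critical point is a nondegenerate saddle.

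If $m_{21}=1$, the limit is a true frame, and we use the coordinates $(a,b,c)$. By \eqref{eq:m}, the equation $\partial_cF=0$ gives $c=O(h^2(a^2+b^2))$. Then
\[
0=(a\partial_a+b\partial_b)F_1=4(2a^2+b^2/2)^2+o\big((a^2+b^2)^2\big).
\]
So $a=b=c=0$. The same computation shows that this critical point is isolated.

\paragraph{Case 3: two coordinates vanish,} say $u\to(0,0,1)$. Use $\xi=(u_1u_3,u_2)$ and an angle $\psi$ with $v=(\cos\psi,\sin\psi,0)+O(\|\xi\|)$. Then
\[
\frac F{3h^2}=\frac{12}{h^2}\xi_1^2\xi_2^2+1-4(\xi_1\sin\psi+\xi_2\cos\psi)+O(\|\xi\|^2)+O(h^2),
\]
with smooth remainders. The critical point equations are
\[
6h^{-2}\xi_1\xi_2\,(\xi_2,\xi_1)=(\sin\psi,\cos\psi)+o(1),\qquad \xi_1\cos\psi-\xi_2\sin\psi=O(\|\xi\|^2+h^2).
\]
The first gives $h^2=O(\|\xi\|^3)$. Substituting it into the second gives $\xi_1^2-\xi_2^2=o(\|\xi\|^2)$. Hence $\|\xi\|\asymp h^{2/3}$. Put $\xi=h^{2/3}r(\sin\omega,\cos\omega)$ and $\psi'=\psi-\omega$. Then
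\[
h^{-2/3}\Big(\frac F{3h^2}-1\Big)\to3r^4\sin^22\omega-4r\cos\psi'\qquad\text{in $C^2$ on compact sets.}
\]
A critical point of this limit with $r>0$ has $\cos\psi'=1$ and $\cos2\omega=0$. Its Hessian in $(r,\omega,\psi')$ is $\diag(36r^2,-24r^4,4r)$. So the critical points in the sequence are eventually nondegenerate saddles. \qed

\subsection{Finiteness in Theorem~\ref{thm:line}}\label{app:finite}

Suppose that the $n$-th mixture in the sequence has infinitely many critical points with $K\le1/n$. We may assume that infinitely many of them share a pattern of coincidences that does not depend on $n$. Say that in group $a$ the centers take distinct values $z_{a,1},\dots,z_{a,r_a}$, with multiplicities $k_{a,1},\dots,k_{a,r_a}$. Regard $D$ as depending on $z$. These critical points tend to $z=0$ uniformly, and they are zeros of the smooth map of divided differences
\[
\Phi^n(z)=\big(D'[z_{a,1},\dots,z_{a,j}]\big)_{a,\ j\le r_a}.
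\]

Near $z=0$, the maps $\Phi^n$ converge with all derivatives to the map $\Phi$ obtained by treating each limiting cluster as a separate mixture. This follows from dominated convergence in $D(u)+1=\sum_j\int\phi_u\phi_{\theta_j}/\sum_l\phi_{\mu_l}$. For $u$ near $\mu_i$, the $j$-th integrand is at most $\phi_u\phi_{\theta_j}/\sqrt{\phi_{\mu_i}\phi_{\mu_j}}\le Ce^{-(x-u)^2/5-(x-\theta_j)^2/5}$, and derivatives add only polynomial factors in $|x-u|$.

Let $P_{a,j}=\sum_lk_{a,l}z_{a,l}^j$. In the limit, the true means lie at the base points. So, as formal Taylor series,
\[
(j-1)!\,\Phi_{a,j}=-\sum_b\sum_{i\ge1}\big(\Gamma_{aj,bi}+O(z)\big)P_{b,i}/i! .
\]
Here $\Gamma$ is block diagonal over clusters, and each block is a weighted Gram matrix of the Gaussian derivatives at the base points. Its finite principal submatrices are positive definite.

We claim that these series generate an ideal of finite codimension in $\mathbb C[[z]]$. Otherwise they vanish on a nonzero formal arc $z(t)$ through the origin. The polynomials $P_{a,1},\dots,P_{a,r_a}$ have no common complex zero other than $0$: merge equal values, discard the value $0$, and use a Vandermonde determinant and the positivity of the multiplicities. So if $z_a(t)$ has order $v$, some $P_{a,j}$ with $j\le r_a$ has order at most $r_av$, while every $P_{a,i}$ with $i>r_a$ has larger order. The lowest order among all $P_{b,i}(z(t))$ is therefore attained only for $i\le r_b$. The coefficients of that order give a null vector of a principal submatrix of $\Gamma$, which is impossible.

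Let $m$ be the codimension, and let $\mathfrak m$ denote the maximal ideal of the ring of smooth germs at a point. The condition that $(\Phi)+\mathfrak m^{m+1}$ has codimension at most $m$ is open in the $m$-jet. So for large $n$ it holds for $\Phi^n$ at every zero in a fixed compact neighborhood of $0$. It implies $\mathfrak m^j\subset(\Phi^n)+\mathfrak m^{j+1}$ for some $j\le m$, and hence $\mathfrak m^j\subset(\Phi^n)$ by Nakayama's lemma. Thus all these zeros are isolated, and there are finitely many. This is a contradiction. \qed

\end{document}
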